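\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathbb{O}_0}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ops}{\mathtt{ops}}
\newcommand{\dist}{\operatorname{dist}}

\title{From Upper Bounds to Exact Exponents: The Worst-Case Cost of Operator-Preserving Approximation for Poisson Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic solvers for partial differential equations (PDEs) can narrow their search to expressions built from the operators in the data. For the Poisson equation, Bhatnagar, Liang, Patel and Yang support this idea by bounding the number of operations needed for $L^2$ error $\delta$ by a polynomial in $\delta^{-1}$ times the cost of the data. We determine the optimal worst-case exponent in this bound. Our model allows exact real constants, square roots, reuse of intermediate values, and prefactors that depend on the dimension $d$. On the unit ball with $d\ge3$, a $C^{0,\alpha}$ source and $C^2$ boundary data, the exponent is $2d/(d+8+6\alpha)$. Thus the Monte Carlo exponent $2$ can be beaten in each dimension, but no smaller exponent works in all dimensions. Uniformly over subdomains of the ball with $d\ge4$, the exponent is $(d-2)/2$, even when the operators of the distance function are available. The lower bounds are unconditional. Their data take $O(d)$ operations to evaluate and contain specially built piecewise linear operators that depend on $\delta$. If the magnitudes of the constants are bounded by any prescribed function of the expression size, a single source on the ball is hard along a sequence $\delta\to0$.
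\end{abstract}

\section{Introduction}\label{sec:intro}

A PDE is usually specified by a few short formulas, and it is natural to hope that its solution can be approximated by a short formula made of the same ingredients. The basic test case is the Poisson equation
\begin{equation}\label{eq-poisson}
-\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
on a bounded domain $\Omega\subset\R^d$ with distance function $\D(x)=\dist(x,\partial\Omega)$.

Bhatnagar, Liang, Patel and Yang \cite{BLPY} train language models to predict the operators in $u$ from those in the data, and pass the prediction to the finite expression method \cite{LY}. Their Theorem~2.1 concerns $f\in C^{0,\alpha}$, $g\in C^2$ and any domain for which $\D$ has an explicit expression. It states that some $\tilde u$, built from $+,\times,(\cdot)^2$ and the operators in $\D$, $f$ and $g$, satisfies
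\begin{equation}\label{eq-source}
\|u-\tilde u\|_{L^2(\Omega)}\le\delta,\qquad \ops(\tilde u)=\mathtt{poly}(\delta^{-1})\,\bigl(\ops(f)+\ops(g)\bigr),
\end{equation}
where $\ops$ counts operations. They call such approximations \emph{operator-preserving}. The degree of the polynomial is left open, although it governs the size of the expressions that a solver must search. This leads to our question: \emph{What is the smallest power of $\delta^{-1}$ that can stand in \eqref{eq-source}, and can it be independent of the dimension?}

We call $p$ \emph{admissible} for a class of problems if $C\delta^{-p}(1+\ops(f)+\ops(g))$ operations suffice throughout the class, with one constant $C$. The \emph{optimal exponent} is the infimum of the admissible $p$. An expression has two resources. It can sample the data, and it can store information about $u$ in the digits of its constants. A lower bound must defeat both at once, including expressions that take the formula for $f$ apart and recombine its operators. With $B$ the open unit ball and the cost model of Section~\ref{sec:model}, our contributions are the following.

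\begin{enumerate}
\item \textbf{The exponent on the ball.} Let $\Omega=B$, $d\ge3$, $\|f\|_{C^{0,\alpha}}\le1$ and $\|g\|_{C^2}\le1$. Then the optimal exponent is
\[
\frac{2d}{d+8+6\alpha}
\]
(Theorems~\ref{thm-upper} and~\ref{thm-lower}). The hard sources have $\ops(f)=O(d)$ and use three piecewise linear operators, which depend on the accuracy.

\item \textbf{A single hard source.} Suppose that the magnitudes of the constants are bounded by an arbitrary prescribed function of the expression size. Then one source, with fixed continuous operators, forces the same exponent along a sequence of accuracies (Theorem~\ref{thm-lower}).

\item \textbf{The exponent on general domains.} Uniformly over open sets $\Omega\subset B$ with $d\ge4$, the optimal exponent is $(d-2)/2$ (Theorem~\ref{thm-domain}). The hard problems have $f=1$, $g=0$ and a smooth connected domain with $\ops(\D)=O(d)$, which depends on the accuracy. Hence \eqref{eq-source} cannot hold uniformly in the domain with a degree independent of $d$.
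\end{enumerate}

\subsection{Related work}

The argument in \cite{BLPY} rests on the walk-on-spheres construction of Grohs and Herrmann \cite{GH} for convex domains. Beznea et al.\ \cite{BCLPZ} obtain the exponent $2$, up to logarithms, on a class containing the convex domains, and larger dimension-free exponents under a uniform exterior ball condition. Recent upper bounds cover drift and killing \cite{KK}, and finite expressions for parabolic and half-space problems \cite{LiuY}. These works control the dependence of the prefactor on $d$, which we do not.

The closest sharp results treat the two resources separately. For $C^r$ sources, Heinrich \cite{Hei} showed that the best randomized error for a point value of $u$ from $n$ samples is $n^{-1/2-r/d}$, up to logarithms. This is not a lower bound for expressions, whose constants may depend on $f$, and Theorem~\ref{thm-upper} gives a faster rate. Yarotsky \cite{Yar} and Siegel \cite{Sie} found the optimal rates of deep ReLU networks, which store information in their weights but have no access to the data. The hardness results of \cite{FGZ} concern computing a solution from a network that represents the source, rather than the existence of a short representation. Some restriction on the operators is needed for any lower bound like ours: with $\sin$, $2^{(\cdot)}$, ReLU and the four arithmetic operations, every H\"older function has $L^2$ approximations of size polylogarithmic in $\delta^{-1}$ \cite{LY}.

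We use several known ideas. The counting of sign patterns is due to Warren \cite{War} and Goldberg and Jerrum \cite{GJ}. Defeating a limited amount of advice with many independent query problems is familiar from decision tree complexity \cite{NRS}. Our upper bound uses a near/far splitting in the manner of Ewald \cite{Ewa} and the stratified quadrature of Haber \cite{Hab}. The large effect of many tiny holes is the phenomenon studied in \cite{RT,CM}.

\section{Expressions and Their Capacity}\label{sec:model}

In this section we fix the cost model and describe how much information an expression can store.

\subsection{Cost Model}
An \emph{expression} over a set of unary and binary operators is a finite sequence of operations. Each is applied to coordinates of $x$, arbitrary real constants, or earlier results. The value of the expression is the last result, and $\ops$ is its length. This is the convention of \cite{LiuY}. Lower bounds in this model also hold for expression trees.

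We always allow the operators
\[
\Ob=\{+,\ \times,\ \sqrt{\cdot}\,\},
\]
with $\sqrt t:=0$ for $t<0$. Subtraction, squaring, $|t|$, $t_+$, $\min$ and $\max$ each cost $O(1)$ operations from $\Ob$. On the ball, $\D(x)=1-\sqrt{x_1^2+\dots+x_d^2}$. So, up to a constant factor in cost, the operators permitted in \eqref{eq-source} are then those of $\Ob$ together with those in $f$ and $g$.

A \emph{PL operator} is a continuous piecewise linear function on $\R$ with finitely many pieces. The letters $c,C$ denote positive constants that may depend on $d$, $\alpha$ and, where it appears, $\varepsilon$.

\subsection{Storing a Function in the Constants}
A ReLU network of fixed width and depth $n$ is an expression over $\Ob$ with $O(n)$ operations. Hence \cite[Theorem~2]{Sie} gives the following.

\begin{lemma}[Siegel]\label{lem-siegel}
Let $s>0$, $1\le p\le\infty$ and $1/p-1/2<s/d$. For every $v$ in the Besov space $B^s_{p,\infty}([-1,1]^d)$ and every $n\ge1$, there is an expression $\tilde v$ over $\Ob$ with at most $n$ operations and
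\[
\|v-\tilde v\|_{L^2([-1,1]^d)}\le C(s,p,d)\,\|v\|_{B^s_{p,\infty}}\,n^{-2s/d}.
\]
\end{lemma}

Informally, $n$ operations can store $n^2$ bits. We next show that they cannot store much more, even with a lookup table as an operator.

\subsection{Table Operators}
Let $\phi(t)=(1-4|t|)_+$ and let $R\ge2$ be an integer. A \emph{table} is an array $\xi=(\xi_\nu)$ with entries in $\{-1,0,1\}$, indexed by $\nu\in\{0,\dots,R-1\}^d$. Let $q:\R\to[0,R-1]$ be a PL operator with $O(R)$ pieces that equals $j$ on $[j-\frac14,j+\frac14]$ for $0\le j<R$. Define
\[
\sigma_\xi(t)=\sum_\nu\xi_\nu\,\phi\Bigl(t-\sum_{i=1}^dR^{i-1}\nu_i\Bigr),\qquad
T_\xi(y)=\sigma_\xi\Bigl(\sum_{i=1}^dR^{i-1}q(y_i)\Bigr).
\]
Then $\sigma_\xi$ is a PL operator, $T_\xi$ costs $O(d)$ operations, and
\begin{equation}\label{eq-table}
T_\xi(y)=\xi_\nu\quad\text{whenever }|y-\nu|_\infty\le\tfrac14 .
\end{equation}

Fix at most three PL operators that do not depend on $\xi$. An \emph{$n$-template} $E$ is an expression with at most $n$ operations over $\Ob$, these operators, and a unary symbol $\sigma$. Reading $\sigma$ as $\sigma_\xi$ gives a function $E^\xi$. Evaluating $E^\xi$ at a point reads at most $n$ entries of $\xi$, adaptively. We write $\bar E^\xi=\max\{-1,\min\{E^\xi,1\}\}$. This clipping does not increase the distance to a target bounded by $1$.

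\begin{lemma}\label{lem-net}
For every $a\ge1$ there is $C_0=C_0(a,d)$ with the following property. Let $n\ge2$, let $X\subset\R^d$ have $K$ points, and let $U$ be an open cube whose translates $x+U$, $x\in X$, are disjoint. Suppose that $K$, $R^d$ and the numbers of pieces of the fixed operators are at most $n^a$. Let $\xi$ be a random table, let $v_\xi:X+U\to[-1,1]$ be continuous, and let $\gamma\ge2n^{-a}$. Assume that for every fixed $n$-template $E$ and every $t\in U$,
\begin{equation}\label{eq-hyp}
\mathbb P\Bigl(\frac1K\sum_{x\in X+t}|v_\xi(x)-\bar E^\xi(x)|^2<\gamma^2\Bigr)\le e^{-C_0n^2\log n}.
\end{equation}
Then there is a realization $\xi$ such that all $n$-templates $E$ satisfy
\[
\|v_\xi-\bar E^\xi\|_{L^2(X+U)}\ge\tfrac14\gamma\sqrt{K|U|}.
\]
\end{lemma}

\begin{proof}
\textbf{Eliminating square roots.} Let $F(\omega)$ be an expression over $\Ob$ with $s$ operations. We claim that its sign is determined by the signs of at most $5^s$ polynomials in $\omega$ of degree at most $4^s$.

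Call its square roots $z_1,z_2,\dots$, in order. Then $z_j=\sqrt{H_j}$ for a polynomial $H_j$ in $\omega,z_1,\dots,z_{j-1}$, and $F$ is a polynomial in $\omega$ and the $z_j$. Give weight $1$ to each coordinate of $\omega$ and weight $2^i$ to a root taken at step $i$. The result of step $i$ then has weighted degree at most $2^i$.

Let $P(\omega,z_1,\dots,z_j)$ have weighted degree at most $D$, where $D\ge2^s$. Reducing it modulo $z_j^2-H_j$ gives $P_0+P_1z_j$ and does not increase the weighted degree. By considering the cases $H_j\le0$ and $H_j>0$, we see that the sign of $P$ is determined by the signs of
\[
H_j,\qquad P|_{z_j=0},\qquad P_0,\qquad P_1,\qquad P_0^2-P_1^2H_j .
\]
These polynomials do not involve $z_j$ and have weighted degree at most $2D$. Eliminating the roots from last to first proves the claim.

\textbf{A net independent of the table.} Fix $t\in U$; constants in this proof may depend on $a$. There are at most $e^{Cn\log n}$ ways to choose the operators and wiring of an $n$-template. Fix one, and regard its constants as a vector $\omega\in\R^{2n}$. A \emph{branch} replaces each occurrence of a fixed PL operator by one of its affine pieces, and each occurrence of $\sigma$ by an affine piece of some $\sigma_\xi$. There are at most $e^{Cn\log n}$ branches.

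Let $\mathcal T$ consist of all possible breakpoints of these operators, together with a grid in $[-1,1]$ of mesh at most $n^{-a}$ that contains $\pm1$. We may take $|\mathcal T|\le Cn^a$. For every branch and every $x\in X+t$, compare each operand and the output with each element of $\mathcal T$. By the claim, all these comparisons are determined by the signs of $S\le e^{Cn\log n}$ polynomials in $\omega$ of degree at most $D=e^{Cn}$.

By Warren's bound \cite{War,GJ}, $S\ge k$ polynomials of degree at most $D$ in $k$ variables have at most $(8eDS/k)^k$ sign vectors in $\{-,0,+\}^S$. With $k=2n$, this is at most $e^{Cn^2\log n}$. Keep one $\omega$ for each wiring and sign vector, and call the resulting set of templates $\mathcal N$.

Suppose that $\omega$ and $\omega'$ have the same sign vector. By induction over the steps, for every $\xi$ and every $x\in X+t$, the two evaluations follow a common branch. Their outputs therefore compare in the same way with all of $\mathcal T$, so their clipped outputs differ by at most $n^{-a}$.

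\textbf{Averaging.} Choose $C_0$ so that $|\mathcal N|e^{-C_0n^2\log n}\le\frac12$. By \eqref{eq-hyp} and a union bound over $\mathcal N$, for each $t$ we have, with probability at least $\frac12$,
\[
\inf_E\ \frac1K\sum_{x\in X+t}|v_\xi(x)-\bar E^\xi(x)|^2\ge(\gamma-n^{-a})^2\ge\frac{\gamma^2}4 .
\]
Here the infimum is over all $n$-templates. It is upper semicontinuous in $t$, hence measurable. By Fubini's theorem, some realization $\xi$ satisfies the inequality on at least half of $U$. Integrating over $t$ completes the proof.
\end{proof}

\section{The Optimal Exponent on the Ball}\label{sec:ball}

In this section $\Omega=B$, $d\ge3$, $\alpha\in(0,1]$, and
\[
\beta=\frac12+\frac{4+3\alpha}{d}<3 .
\]
The solution of \eqref{eq-poisson} is $u(x)=\int_BG(x,y)f(y)\,dy+\int_{\partial B}P(x,y)g(y)\,dS(y)$, where
\begin{gather*}
G(x,y)=c_d\bigl(|x-y|^{2-d}-[x,y]^{2-d}\bigr),\qquad P(x,y)=c_d'\,\frac{1-|x|^2}{|x-y|^d},\\
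[x,y]^2=|x-y|^2+(1-|x|^2)(1-|y|^2)_+ .
\end{gather*}
The positive part extends $G(x,\cdot)$ continuously by zero outside $B$. For $x,y\in B\setminus\{0\}$ we have $[x,y]=\bigl||y|x-y/|y|\bigr|=[y,x]\ge|x-y|$. It follows that
\begin{equation}\label{eq-kernel}
|\nabla_x^kG|\le C_k|x-y|^{2-d-k},\qquad|\nabla_yG|\le C|x-y|^{1-d},\qquad
|\nabla_{x,y}^kP|\le C_k|x-y|^{1-d-k},
\end{equation}
where the last bound is for $y\in\partial B$ and uses $1-|x|\le|x-y|$. We write $w(x)=(1-|x|^2)/(2d)=\int_BG(x,y)\,dy$.

\subsection{Combining Storage and Sampling}

\begin{theorem}\label{thm-upper}
Let $\varepsilon>0$, $\|f\|_{C^{0,\alpha}(\overline B)}\le1$ and $\|g\|_{C^2(\overline B)}\le1$. For every $n\ge2$ there is a function $\tilde u$ such that:
\begin{enumerate}
\item $\|u-\tilde u\|_{L^2(B)}\le Cn^{-\beta}$;
\item $\tilde u$ is an expression consisting of at most $Cn^{1+\varepsilon}$ operations from $\Ob$ and at most $Cn\log n$ evaluations of $f$ and $g$ at points of $\overline B$.
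\end{enumerate}
\end{theorem}

\begin{proof}
Fix an integer $k\ge\max\{2,2d/\varepsilon\}$. Let $\chi:[0,\infty)\to[0,1]$ be a $C^k$ function that is $1$ on $[0,\frac12]$, polynomial on $[\frac12,1]$, and $0$ on $[1,\infty)$. It costs $O(1)$ operations. Put
\[
h=\frac{n^{-2/d}}{4\sqrt d},\quad\rho_j=2^{-j}h,\quad J=\lceil3\log_2n\rceil,\quad
\chi_j(z)=\chi(|z|/\rho_j),\quad\psi_j=\chi_j-\chi_{j+1}.
\]
Then $\psi_j$ is supported in $\rho_j/4\le|z|\le\rho_j$.

Let $\Gamma(x)$ be the vector of forward difference quotients of $g$ with step $\rho_J$ at the point $(1-\rho_J)x$. It uses $d+1$ values of $g$ in $\overline B$, and $|\Gamma(x)-\nabla g(x)|\le C\rho_J$. Set $g_x(y)=g(y)-g(x)-\Gamma(x)\cdot(y-x)$. For $\rho\ge\rho_J$ and $y\in\overline B$ with $|y-x|\le\rho$,
\begin{equation}\label{eq-gx}
|\nabla^ig_x(y)|\le C\rho^{2-i},\qquad i=0,1,2 .
\end{equation}
Since affine functions are harmonic,
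\[
u(x)=f(x)w(x)+g(x)+\int_BG(x,y)\bigl(f(y)-f(x)\bigr)dy+\int_{\partial B}P(x,y)g_x(y)\,dS(y).
\]
In both integrals insert $1=(1-\chi_0)+\sum_{j<J}\psi_j+\chi_J$, evaluated at $y-x$. The terms with $\chi_J$ are $O(\rho_J^2)$, and we discard them.

\textbf{The far field is stored.} The terms with $1-\chi_0$ form a linear combination of the $d+4$ functions
\[
\int_BG\,(1-\chi_0)\,\varphi\,dy\quad(\varphi=f,1),\qquad
\int_{\partial B}P\,(1-\chi_0)\,\varphi\,dS\quad(\varphi=g,1,y_1,\dots,y_d).
\]
The coefficients are bounded and are computed from $x$, $f(x)$, $g(x)$ and $\Gamma(x)$ in $O(d)$ operations. By \eqref{eq-kernel}, each of these functions has $C^k(\overline B)$ norm at most $Ch^{-k-1}$. Extend it to $[-1,1]^d$ with comparable norm, and apply Lemma~\ref{lem-siegel} with $s=k$, $p=\infty$ and $\lceil n^{1+\varepsilon}\rceil$ operations. The error is at most
\[
Ch^{-k-1}n^{-2k(1+\varepsilon)/d}\le Cn^{2/d-4}\le Cn^{-\beta}.
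\]

\textbf{The near field is sampled.} Fix $j<J$, and write $\rho=\rho_j$ and $y=x+\rho z$. The volume term with $\psi_j$ is the integral over $z\in[-2,2]^d$ of
\[
F_{j,x}(z)=\rho^d\,G(x,y)\,\psi_j(\rho z)\bigl(f(\pi y)-f(x)\bigr),\qquad\pi y=\frac y{\max\{1,|y|\}} .
\]
As a function of $z$, the product $\rho^dG\psi_j$ has Lipschitz norm at most $C\rho^2$ by \eqref{eq-kernel}. The last factor has $C^{0,\alpha}$ norm at most $C\rho^\alpha$. Hence $\|F_{j,x}\|_{C^{0,\alpha}}\le C\rho^{2+\alpha}$.

For the boundary term, let $\eta_j(r)=\kappa_j\rho^{-1}\chi(|r-1|/\rho)$, with $\kappa_j\asymp1$ chosen so that $\int_0^\infty\eta_j(r)r^{d-1}dr=1$. By polar coordinates, the boundary term with $\psi_j$ is the integral over $[-2,2]^d$ of
\[
F'_{j,x}(z)=\rho^d\,\eta_j(|y|)\,P(x,\hat y)\,\psi_j(\hat y-x)\,g_x(\hat y),\qquad\hat y=y/|y| .
\]
By \eqref{eq-kernel} and \eqref{eq-gx}, $\|F'_{j,x}\|_{C^2}\le C\rho^d\rho^{-1}\rho^{1-d}\rho^2=C\rho^2$. Moreover, $F'_{j,x}$ vanishes unless $1-|x|\le\rho$, which describes a set of measure at most $C\rho$.

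Divide $[-2,2]^d$ into $m^d$ equal cubes, where $m=\lceil n^{1/d}\rceil$. Independently in each cube, take a uniform random point and its reflection through the center. The equal-weight rule with these nodes is unbiased and is exact for affine functions on each cube. Its error on one cube is at most $Cm^{-d-\alpha}\|F\|_{C^{0,\alpha}}$, and at most $Cm^{-d-2}\|F\|_{C^2}$. By independence, its root mean square error is at most $m^{d/2}$ times either quantity.

Use the same nodes for all $j$ and $x$. By Fubini's theorem and Minkowski's inequality, some choice of nodes has total $L^2(B)$ error at most
\[
C\sum_{j<J}\Bigl(\rho_j^{2+\alpha}n^{-\frac12-\frac\alpha d}+\rho_j^{5/2}n^{-\frac12-\frac2d}\Bigr)
\le C\Bigl(n^{-\frac12-\frac{4+3\alpha}d}+n^{-\frac12-\frac7d}\Bigr)\le Cn^{-\beta}.
\]
We fix these nodes as constants.

\textbf{Removing divisions.} Each of the $O(n\log n)$ summands needs $O(1)$ operations from $\Ob$, one new value of $f$ or $g$, and reciprocals of some of
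\[
\max\{[x,y],\rho/4\},\quad\max\{1,|y|\},\quad\max\{\tfrac12,|y|\},\quad\max\{|x-\hat y|,\rho/4\}.
\]
The newly inserted maxima matter only where a cutoff vanishes, and $|x-y|=\rho|z|$ is a constant. Each of these four numbers $t$ lies in $[\rho_J/4,2]$. Replace $1/t$ by
\[
\frac12\prod_{i=0}^{I-1}\bigl(1+(1-t/2)^{2^i}\bigr)=\frac{1-(1-t/2)^{2^I}}t .
\]
For a suitable $I=O(\log n)$, this costs $O(\log n)$ operations and has relative error at most $e^{-n}$. It never exceeds $1/t$, so the arguments of $f$ and $g$ stay in $\overline B$. Each summand is a composition of boundedly many H\"older maps with constants $n^{O(1)}$. The total additional error is therefore at most $n^{O(1)}e^{-cn}\le Cn^{-\beta}$. The sampled part uses $O(n\log^2n)$ operations, which completes the proof.
\end{proof}

\subsection{The Matching Lower Bound}

\begin{theorem}\label{thm-lower}
Let $g=0$.
\begin{enumerate}
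\item For every sufficiently large $n$ there is a source with $\|f\|_{C^{0,\alpha}}\le1$, given by $O(d)$ operations over $+,\times$ and three PL operators, with the following property. Every expression $\tilde u$ with at most $n$ operations over $\Ob$ and these operators satisfies
\[
\|u-\tilde u\|_{L^2(B)}\ge c\,n^{-\beta}(\log n)^{-1}.
\]
\item Let $W:\mathbb N\to(0,\infty)$ be arbitrary. There is a single source with $\|f\|_{C^{0,\alpha}}\le1$, given by $O(d)$ operations over $+,\times$ and $d+2$ continuous unary operators, such that the following holds for infinitely many $n$. Every expression $\tilde u$ with at most $n$ operations over $\Ob$ and these operators, and with constants in $[-W(n),W(n)]$, satisfies
\[
\|u-\tilde u\|_{L^2(B)}\ge n^{-\beta}(\log n)^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The hard sources.} Fix $0<\lambda\le1/(8d)$, so that the cube $Q=[\lambda,2\lambda]^d$ lies in $\frac12B$. Constants in this proof may depend on $\lambda$. For $C_1,C_2$ to be chosen, put
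\[
m=\lceil(C_1n)^{1/d}\rceil,\quad M=\lceil(C_2n^2\log n)^{1/d}\rceil,\quad K=M^d,\quad R=Mm,\quad h=\frac\lambda M,\quad\ell=\frac hm .
\]
Let $b(t)=\sum_{j=0}^{R-1}\phi(t-j)$ and $Y(t)=(t-\lambda)/\ell-\frac12$. For a table of signs $\xi_\nu=\pm1$, define
\begin{equation}\label{eq-hard}
f_\xi(x)=\lambda^{d+1}\ell^\alpha\,T_\xi\bigl(Y(x_1),\dots,Y(x_d)\bigr)\prod_{i=1}^db(Y(x_i)).
\end{equation}
This uses $O(d)$ operations and the PL operators $b,q,\sigma_\xi$. By \eqref{eq-table}, $f_\xi=\sum_\nu\xi_\nu\varphi_\nu$. Here the $\varphi_\nu\ge0$ are bumps supported in disjoint cubes of side $\ell/2$ inside $Q$, with $\int\varphi_\nu\asymp\ell^{\alpha+d}$. Also $\|f_\xi\|_{C^{0,\alpha}}\le5\sqrt d\,\lambda^{d+1}\le\lambda$. Let $u_\xi$ be the solution with source $f_\xi$, so that $|u_\xi|\le\frac12$.

Let $u_0$ be any continuous function with $|u_0|\le\frac12$, and take $b,q$ as the fixed operators. We claim that for all large $n$ there is a table $\xi$ with
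\begin{equation}\label{eq-claim}
\|u_0+u_\xi-E^\xi\|_{L^2(B)}\ge c\,n^{-\beta}(\log n)^{-1}\quad\text{for all $n$-templates }E .
\end{equation}
Part 1 is the case $u_0=0$, $\lambda=1/(8d)$.

\textbf{Localizing the Green function.} Let the $\xi_\nu$ be independent uniform signs. Put $X=(\lambda,\dots,\lambda)+h\{0,\dots,M-1\}^d$ and $U=(0,h)^d$, and fix $t\in U$. Let $X^\circ$ be the set of points of $X+t$ whose $2d$ lattice neighbors all lie in $X+t$. For large $n$ we have $|X^\circ|\ge K/2$. The map
\[
(\Lambda v)(x)=\sum_{i=1}^d\bigl(2v(x)-v(x+he_i)-v(x-he_i)\bigr)
\]
has norm at most $4d$ from $\ell^2(X+t)$ to $\ell^2(X^\circ)$.

Call $\nu$ \emph{attached} to $x'\in X^\circ$ if $\varphi_\nu$ is supported in the shell $h/8\le|y-x'|\le h/4$. These shells are disjoint, and each $x'$ has between $cm^d$ and $m^d$ attached indices. For $y$ in the shell of $x'$ and any $x\in X^\circ$, we claim that
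\begin{equation}\label{eq-stencil}
(\Lambda G(\cdot,y))(x')\ge ch^{2-d},\qquad
|(\Lambda G(\cdot,y))(x)|\le Ch^{2-d}\Bigl(1+\frac{|x-x'|}h\Bigr)^{-d-2}.
\end{equation}
For the first bound, $y$ is within $h/4$ of $x'$ and at least $3h/4$ from its neighbors, while $[\cdot,\cdot]^{2-d}$ is bounded on $Q\times Q$. The second bound is clear if $|x-y|\le4h$, since $\dist(y,X+t)\ge h/8$. Otherwise, $G(\cdot,y)$ is harmonic near the stencil of $x$, and the terms of order at most three cancel in Taylor's formula. By \eqref{eq-kernel}, the remainder is at most $Ch^4|x-y|^{-d-2}$. This proves \eqref{eq-stencil}.

Let $A$ be the matrix with entries
\[
A_{x\nu}=\int(\Lambda G(\cdot,y))(x)\,\varphi_\nu(y)\,dy,\qquad x\in X^\circ,\ \nu\text{ attached},
\]
and put $s=\ell^{\alpha+d}h^{2-d}$. By \eqref{eq-stencil}, every column has an entry at least $cs$. The absolute column sums are at most $Cs$, and the absolute row sums are at most $Csm^d$. Schur's test gives $\|A\|^2\le Cs^2m^d$.

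\textbf{The unread signs.} Fix an $n$-template $E$. Evaluating it on $X+t$ reads at most $nK$ signs. Condition on the sequence of signs read and on all unattached signs. The remaining signs $\xi'$ are still independent and uniform, and
\[
\Lambda(u_0+u_\xi-\bar E^\xi)=A'\xi'-v,
\]
where $v$ is a fixed vector and $A'$ is $A$ with at most $nK$ columns deleted. Choose $C_1$ so large that at least half of the columns remain. Then
\[
\|A'\|_F^2\ge cs^2m^dK,\qquad\|A'\|_F^2/\|A'\|^2\ge cK,
\]
with constants independent of $C_2$.

The small ball inequality of Rudelson and Vershynin \cite[Corollary~2.4]{RV} states that, for every matrix $A'$, every vector $v$ and independent uniform signs $\xi'$,
\[
\mathbb P\bigl(|A'\xi'-v|<\tfrac12\|A'\|_F\bigr)\le2\exp\bigl(-c\|A'\|_F^2/\|A'\|^2\bigr).
\]
Hence the probability in \eqref{eq-hyp}, with $v_\xi=u_0+u_\xi$, is at most $2e^{-cK}$ for
\[
\gamma=c\,s\,m^{d/2}=c\,h^{2+\alpha}m^{-\alpha-d/2}.
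\]
Take $a=4$, and choose $C_2$ so large that $2e^{-cK}\le e^{-C_0n^2\log n}$. Then $\gamma\asymp n^{-\beta}(\log n)^{-(2+\alpha)/d}$ and $R^d\asymp n^3\log n$, so Lemma~\ref{lem-net} applies for large $n$. Since $K|U|=\lambda^d$ and $2+\alpha\le d$, it gives \eqref{eq-claim}.

\textbf{One formula for infinitely many scales.} For part 2 we take $f=\sum_{k\ge1}f_k$. Each $f_k$ has the form \eqref{eq-hard} with $\lambda=\lambda_k$, where $\lambda_1=1/(8d)$ and $\lambda_{k+1}\le\lambda_k/(8d)$. Then $\|f\|_{C^{0,\alpha}}\le\sum_k\lambda_k\le1$.

Let $\zeta:\R\to[0,1]$ be a PL operator equal to $1$ on $[1,2]$ and to $0$ outside $[\frac12,4]$. With the parameters and operators of level $k$, define
\begin{gather*}
b_k(t)=\lambda\ell^{\alpha/d}\,b(Y(t)),\qquad
q_{k,i}(t)=\lambda\,\zeta(t/\lambda)\Bigl(1+\frac{R^{i-1}q(Y(t))}{2dR^d}\Bigr),\\
\sigma_k(t)=\lambda\,\sigma_\xi\bigl(2dR^d(t/\lambda-d)\bigr).
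\end{gather*}
All of these are bounded by $2\lambda_k$. Hence $b^*=\sum_kb_k$, $q_i^*=\sum_kq_{k,i}$ and $\sigma^*=\sum_k\sigma_k$ are continuous. We claim that
\begin{equation}\label{eq-single}
f(x)=\sigma^*\Bigl(\sum_{i=1}^dq_i^*(x_i)\Bigr)\prod_{i=1}^db^*(x_i).
\end{equation}
Both sides vanish unless each $x_i$ lies in one of the intervals $I_k=[\lambda_k,2\lambda_k]$. On $I_k$ we have $q_i^*=q_{k,i}\in\lambda_k[1,1+\frac1{2d}]$, and $\sigma_k$ is supported in $\lambda_k[d-\frac18,d+1]$. If all $x_i$ lie in the same $I_k$, then \eqref{eq-single} reduces to \eqref{eq-hard}. Otherwise $f(x)=0$. If $k$ is the smallest level that occurs, then $\sum_iq_i^*(x_i)$ lies in $\lambda_k[1,d-\frac14]$, where every $\sigma_j$ vanishes. This proves \eqref{eq-single}.

\textbf{Choosing the scales.} Suppose that $\lambda_k$ and all earlier levels are fixed. The $k$th partial sum of each of the $d+2$ operators can be evaluated with at most $N_k$ operations from $\Ob$ and the level-$k$ operators $b,q,\sigma_\xi$. Here $N_k$ depends only on the earlier levels, because a fixed PL operator is an expression over $\Ob$.

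Apply \eqref{eq-claim} with $n=N_kn_k$, taking for $u_0$ the solution with source $\sum_{j<k}f_j$. Choose $n_k>n_{k-1}$ so large that the resulting lower bound exceeds $3\delta_k$, where $\delta_k=n_k^{-\beta}(\log n_k)^{-2}$. This fixes level $k$.

Now consider the expressions over $\Ob$ and the $k$th partial sums with at most $n_k$ operations and constants bounded by $W(n_k)$. Their intermediate values on $B$ lie in one bounded set, and all operators are uniformly continuous on bounded sets. So a sufficiently small uniform change of the $d+2$ operators changes every such expression by at most $\delta_k$ in $L^2(B)$. Choose $\lambda_{k+1}$ so small that all later levels together make such a change, and also change the solution by at most $\delta_k$ in $L^2(B)$. The error for the final source and operators is then at least $\delta_k$, as required.
\end{proof}

Theorems~\ref{thm-upper} and~\ref{thm-lower} show that the optimal exponent on the ball is $1/\beta=2d/(d+8+6\alpha)$. Three consequences follow. (1) This number is below $2$ and tends to $2$ as $d\to\infty$. Thus $2$ is the least exponent that is admissible on balls of all dimensions. (2) Combining the two resources is strictly better than the rates for either one. For $d=3$, $\alpha=1$ and $g=0$, the sampling rate of \cite{Hei} corresponds to the exponent $6/5$, and Lemma~\ref{lem-siegel} with Schauder estimates gives $1/2$. The optimal exponent is $6/17$. (3) Since the hard sources have $\ops(f)=O(d)$, replacing the factor $\ops(f)+\ops(g)$ in \eqref{eq-source} by any function of it does not lower the exponent.

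\section{The Optimal Exponent on General Domains}\label{sec:domain}

The statement in \cite{BLPY} asks only that the distance function be explicit. In this section we show that, at this level of generality, the operators in the data do not improve the worst-case exponent at all. For an arbitrary open set, $u$ denotes the weak solution of \eqref{eq-poisson} with $u-g\in H^1_0(\Omega)$.

\begin{theorem}\label{thm-domain}
Let $d\ge4$.
\begin{enumerate}
\item Let $\varepsilon>0$, let $\Omega\subset B$ be open, and let $\|f\|_{L^\infty}\le1$ and $\|g\|_{C^2(\overline B)}\le1$. For every $n\ge1$ there is an expression $\tilde u$ with at most $n$ operations over $\Ob$ alone such that
\[
\|u-\tilde u\|_{L^2(\Omega)}\le C(d,\varepsilon)\,n^{-\frac2{d-2}+\varepsilon}.
\]
\item Let $f=1$ and $g=0$. For every sufficiently large $n$ there is a domain $\Omega$, obtained from $B$ by removing finitely many disjoint closed balls, with the following properties. On $\overline\Omega$, the function $\D$ is given by $O(d)$ operations over $\Ob$ and four PL operators. Every expression $\tilde u$ with at most $n$ operations over $\Ob$ and these operators satisfies
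\[
\|u-\tilde u\|_{L^2(\Omega)}\ge c\,(n^2\log n)^{-\frac1{d-2}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The upper bound.} Extend $v=u-g$ by zero. In $\Omega$ it solves $-\Delta v=F$ with $F=f+\Delta g$ bounded, so $|v|\le C$ by the maximum principle. We claim that $\Delta v$ is a measure on $\R^d$ of total variation at most $C$.

By linearity we may assume $F\ge0$, so that $v\ge0$. For $0\le\varphi\in C_c^\infty(\R^d)$, test the equation with $\varphi\min\{v/t,1\}\in H^1_0(\Omega)$ and let $t\downarrow0$. This gives $\int\nabla v\cdot\nabla\varphi\le\int_\Omega F\varphi$. Hence $\Delta v+F\mathbf 1_\Omega$ is a nonnegative measure. Its mass is $\int_\Omega F$ because $v$ has compact support, and the claim follows.

Adding a compactly supported $C^2$ extension of $g$, we obtain an extension $u^*$ of $u$ with the same two bounds. Its Littlewood--Paley pieces $u_j^*$, $j\ge0$, satisfy $\|u_j^*\|_{L^1}\le C4^{-j}$ and $\|u_j^*\|_{L^\infty}\le C$. Therefore $\|u_j^*\|_{L^p}\le C4^{-j/p}$, which means $\|u^*\|_{B^{2/p}_{p,\infty}}\le C$. Lemma~\ref{lem-siegel} applies with $s=2/p$ whenever $p>2(d-2)/d$, and gives the error $Cn^{-4/(pd)}$. Taking $p$ close to $2(d-2)/d$ proves part 1.

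\textbf{Hidden clouds of holes.} For a large constant $C_2$ and a small constant $\kappa$, put
\[
M=\lceil(C_2n^2\log n)^{1/d}\rceil,\quad K=M^d,\quad\rho=(\kappa/K)^{\frac1{d-2}},\quad m=n^d,\quad\ell=\frac\rho{nm},\quad r=\frac\ell8 .
\]
Let $\lambda=1/(8d)$, $R=\lfloor\lambda/\ell\rfloor$ and $Z=\ell\{0,\dots,R-1\}^d$. Let $X$ consist of the $K$ sites $x_k=Hk$, $k\in\{0,\dots,M-1\}^d$, where $H=\ell\lfloor R/M\rfloor\asymp1/M$. Note that $\rho/H\to0$ as $n\to\infty$.

Choose bits $\theta_k\in\{0,1\}$ and shifts $s_k\in\{0,\dots,n-1\}^d$, all uniform and independent. The $k$th \emph{cloud} is
\[
Z_k=x_k+\ell s_k+n\ell\{0,\dots,m-1\}^d\ \subset\ Z\cap\bigl(x_k+[0,\rho)^d\bigr).
\]
The \emph{holes} are the closed balls of radius $r$ about the points of the clouds with $\theta_k=1$. Set $\xi_\nu=1$ if $\ell\nu$ is the center of a hole, and $\xi_\nu=0$ otherwise. Let $\Omega_\xi$ be $B$ without the holes. Let $u_\xi$ be the solution on $\Omega_\xi$ with $f=1$ and $g=0$, extended by zero.

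The function $v=w-u_\xi$ is harmonic in $\Omega_\xi$, vanishes on $\partial B$, and lies between $3/(8d)$ and $1$ on the holes. Let $U=(2\rho,3\rho)^d$, so that $X+U\subset\Omega_\xi$ for large $n$. We claim that, for a constant $c_*=c_*(d)>0$, a suitable $\kappa$, and every $t\in U$,
\begin{equation}\label{eq-gap}
v(x_k+t)\ge c_*\quad\text{if }\theta_k=1,\qquad v(x_k+t)\le c_*/4\quad\text{if }\theta_k=0 .
\end{equation}

If $\theta_k=1$, then $V=\sum_{z\in Z_k}G(\cdot,z)$ is harmonic in $\Omega_\xi$ and vanishes on $\partial B$. The cloud has spacing $\rho/m$. Separating the nearest center from the others, and using $n^{d-2}\le m^2$, we get
\[
V\le C\bigl(r^{2-d}+m^2(\rho/m)^{2-d}\bigr)\le Cm^d\rho^{2-d}\quad\text{on }\overline{\Omega_\xi}.
\]
On the other hand, $V(x_k+t)\ge cm^d\rho^{2-d}$. The maximum principle gives $v\ge\frac3{8d}V/\max_{\overline{\Omega_\xi}}V$, which proves the first inequality with $c_*$ independent of $\kappa$.

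If $\theta_k=0$, the positive superharmonic function $\sum_{j\ne k}(2\sqrt d\,\rho/|x-x_j|)^{d-2}$ is at least $1$ on every hole, so it dominates $v$. Hence
\[
v(x_k+t)\le C\rho^{d-2}H^{2-d}M^2\le CK\rho^{d-2}=C\kappa .
\]
Choosing $\kappa$ small proves \eqref{eq-gap}.

\textbf{Masking the distance function.} Let $\ell'=\ell/(8d+1)$ and $Z'=(\ell'\mathbb Z\cap[-2\lambda,2\lambda])^d$. No point of $Z'$ lies on the boundary of a hole, because $(r/\ell')^2$ is not an integer. Let $\Omega$ be $\Omega_\xi$ without the closed balls of radius $r_0$ about the points of $Z'$. For small $r_0$ these balls are disjoint, and each is either inside a hole or disjoint from all holes. We claim that on $\overline\Omega$,
\begin{equation}\label{eq-dist}
\D(x)=\min\bigl\{1-|x|,\ \dist(x,Z')-r_0,\ \dist(x,Z)-r+1-T_\xi(x/\ell)\bigr\}.
\end{equation}

Suppose that $z\in Z$ and $|x-z|\ge\ell/4$. The point of the segment $[z,x]$ at distance $\ell/4$ from $z$ is within $\ell/8$ of $Z'$. Hence $\dist(x,Z')\le|x-z|-r$, and a hole at $z$ does not affect $\D(x)$. As $0\le T_\xi\le1$, this proves \eqref{eq-dist} when $\dist(x,Z)\ge\ell/4$. If instead $|x-\ell\nu|<\ell/4$ for some $\ell\nu\in Z$, then $T_\xi(x/\ell)=\xi_\nu$. The third term is then the distance to the hole at $\ell\nu$ if there is one, and it exceeds the second term otherwise. This proves \eqref{eq-dist}.

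Both $Z$ and $Z'$ are Cartesian powers of finite subsets of $\R$. So $\dist(x,Z)^2=\sum_i\tau(x_i)^2$ and $\dist(x,Z')^2=\sum_i\tau'(x_i)^2$ for PL operators $\tau,\tau'$ with $O(R)$ pieces. Thus \eqref{eq-dist} uses $O(d)$ operations over $\Ob$ and $\tau,\tau',q,\sigma_\xi$. None of these operators depends on $r_0$, and only $\sigma_\xi$ depends on $\xi$.

\textbf{The clouds cannot be found.} Fix $t\in U$ and an $n$-template $E$ with fixed operators $\tau,\tau',q$. Set $\hat\theta_k=1$ if $(w-\bar E^\xi)(x_k+t)>c_*/2$, and $\hat\theta_k=0$ otherwise. By \eqref{eq-gap}, $\hat\theta_k\ne\theta_k$ implies $|u_\xi-\bar E^\xi|\ge c_*/4$ at $x_k+t$.

Each entry of $\xi$ is either identically zero or the answer to a question of the form ``is $\theta_k=1$ and $s_k=s$?'' Thus $\hat\theta$ is computed with at most $nK$ adaptive questions of this form. We may omit all questions about a site after a positive answer for that site. Pad the string of answers with zeros to length $nK$.

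A given answer string determines the questions and $\hat\theta$. If it contains $i$ ones, it prescribes $s_k$ at $i$ distinct sites. The shifts are independent of $\theta$. By Hoeffding's inequality, the probability that this string occurs and $\hat\theta$ has at most $K/4$ errors is therefore at most $n^{-di}e^{-K/8}$. Summing over all strings, and using $nK\le n^d$ for large $n$, we obtain
\[
\mathbb P(\hat\theta\text{ has at most }K/4\text{ errors})\le(1+n^{-d})^{nK}e^{-K/8}\le e^{1-K/8}.
\]
Take $a=d(d+3)$ and $\gamma=c_*/8$, and choose $C_2$ so large that \eqref{eq-hyp} holds. For large $n$ we have $R\le n^{d+3}$, so Lemma~\ref{lem-net} applies. It gives a realization $\xi$ such that all $n$-templates satisfy
\begin{equation}\label{eq-unmasked}
\|u_\xi-\bar E^\xi\|_{L^2(\Omega_\xi)}\ge c\sqrt{K\rho^d}=c\sqrt\kappa\,\rho .
\end{equation}

Finally, let $u$ be the solution on $\Omega$. By the maximum principle,
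\[
0\le u_\xi-u\le\min\Bigl\{1,\sum_{z\in Z'}\bigl(r_0/|x-z|\bigr)^{d-2}\Bigr\}\quad\text{in }\Omega .
\]
As $r_0\to0$, both $\|u_\xi-u\|_{L^2(\Omega)}$ and $|\Omega_\xi\setminus\Omega|$ tend to zero. Since $|u_\xi-\bar E^\xi|\le2$, one sufficiently small $r_0$ turns \eqref{eq-unmasked} into $\|u-\bar E^\xi\|_{L^2(\Omega)}\ge c\rho$ for all $E$ at once. As $\rho\asymp(n^2\log n)^{-1/(d-2)}$, this proves part 2.
\end{proof}

The optimal exponent over all subdomains of $B$ is therefore $(d-2)/2$. It exceeds the Monte Carlo exponent once $d\ge7$, and inserting a factor $\ops(\D)$ in \eqref{eq-source} does not lower it. The reason is that $\D$ records where the boundary is, whereas $u$ depends on its capacity. A bound with a dimension-free degree must therefore depend on further geometric information, such as convexity \cite{GH} or an exterior ball radius \cite{BCLPZ}.

\section{Conclusions}

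We determined the worst-case exponent of operator-preserving approximation for the Poisson equation. It is $2d/(d+8+6\alpha)$ on the ball for $d\ge3$, and $(d-2)/2$ uniformly over subdomains of the ball for $d\ge4$. On the ball, access to the data keeps the exponent below $2$ in every dimension. On general domains it does not improve the exponent.

These results have limits. The upper bounds rely on exact arithmetic with constants of many digits, and their prefactors depend on $d$. The lower bounds use lookup operators, which the statement in \cite{BLPY} does not exclude, and they make no claim about data written in a fixed library such as $\{\sin,\cos,\exp\}$. The domain in Theorem~\ref{thm-domain} varies with the accuracy, so a polynomial that depends arbitrarily on $\Omega$ is not ruled out. We leave open whether a single domain can be hard at infinitely many accuracies, and whether the bound $W$ in Theorem~\ref{thm-lower} can be removed.

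\end{document}
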